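# A SHORT PROOF OF THE RISK FORMULA FOR MINIMUM VARIANCE ASSET ALLOCATION WITH HIGH FREQUENCY DATA

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider the minimum variance portfolio built from a shrinkage time variation adjusted realized covariance (TVARCV) matrix, when the numbers of assets and samples are comparable and the covariance has bounded norm. Yu, Rubio and McKay stated a deterministic equivalent and a consistent estimator for its risk. We give a short, self-contained proof of both. We assume that the standardized returns have independent coordinates with uniformly integrable squares, and that the shrinkage parameter stays away from zero. Neither condition is explicit in the original statement, but the risk formula is false if either is simply dropped. The relative errors vanish in probability, and almost surely when moments of some order greater than four are bounded. The proof trades the population covariance for the samples in equal steps, and one resolvent identity together with Gronwall's inequality controls the whole exchange.

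## 1. INTRODUCTION

The global minimum variance portfolio (GMVP) of Markowitz's theory [1] depends on the returns only through their covariance. With intraday data, an estimate of this matrix must cope with changing volatility and with a sample size comparable to the number of assets. The TVARCV estimator of Zheng and Li [2] addresses the first difficulty by normalizing each return. Yu, Rubio and McKay [3] added linear shrinkage to address the second. Their main theorem is a deterministic equivalent for the resulting risk, and their second theorem estimates this risk from the data. The proofs are omitted there, and the underlying lemma is attributed to a combination of [2] with the Gaussian analysis in [4].

For the ordinary sample covariance matrix, the usual proof of such results has three parts: concentration of the resolvent, a leave-one-out computation of its mean, and stability of a fixed-point equation [5, 6]. A particularly short version for the normalized trace is given in [7]. The risk involves two resolvents and is then obtained by differentiation [8, 9]. The regularized GMVP is treated in [10] under $4+\varepsilon$ moments and a population spectrum bounded away from zero. Two-resolvent equivalents are proved in [11], in probability under four moments and almost surely under eight. Reaching TVARCV from these results takes a further argument to remove the normalization.

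The work closest to ours is that of Cheng and Montanari [12]. They insert the samples one at a time while removing multiples of the population covariance, so that the resolvent is nearly a martingale. We borrow this interpolation, whose ancestor is the original argument of Marchenko and Pastur [13]. In [12], each decrement solves a random equation and the path is controlled by stopping times. This yields non-asymptotic bounds, which we do not seek.

Our simplification is to use one deterministic decrement at every step. Both ends of the path are then explicit, and every matrix along it is automatically positive definite. A single Gronwall estimate replaces the three parts of the usual proof. The TVARCV normalization enters only through a scalar coefficient, so it never has to be removed. Both theorems then follow from one real difference quotient, without solving a perturbed fixed-point equation. Beyond elementary facts, the proof uses only Burkholder's inequality. Under the assumptions of Section 2, it gives relative errors for an arbitrary volatility profile, with no lower bound on the population eigenvalues.

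## 2. MODEL AND PROBLEM FORMULATION

As in [3], the returns of $M$ assets are $y_k=w_k^{1/2}u_k$, where $u_k=\Sigma^{1/2}z_k$ and $k=1,\dots,N$. The deterministic weights $w_k>0$ sum to one, and $\Sigma$ is positive definite with $\operatorname{tr}\Sigma=M$. The $z_k$ are independent copies of a centered vector $z=(Z_1,\dots,Z_M)^T$ with identity covariance. For a deterministic $\rho_M\in(0,1)$, let

$$
\hat\Sigma^{\rm TVARCV}=\alpha_M\sum_{k=1}^N\frac{y_ky_k^T}{\|y_k\|^2},\qquad
\hat\Sigma_{\rm PSHR}=(1-\rho_M)\hat\Sigma^{\rm TVARCV}+\rho_MI, \tag{1}
$$

where $\alpha_M=\frac1N\sum_k\|y_k\|^2$ and terms with $y_k=0$ are omitted. The portfolio $\hat v_{\rm GMVP}$ minimizes $v^T\hat\Sigma_{\rm PSHR}v$ subject to $v^T\mathbf 1=1$, where $\mathbf 1$ is the all-ones vector. Its realized variance is

$$
\sigma_P^2(\hat v_{\rm GMVP})=\frac{b_M}{(\mathbf 1^T\hat\Sigma_{\rm PSHR}^{-1}\mathbf 1)^2},\qquad
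b_M=\mathbf 1^T\hat\Sigma_{\rm PSHR}^{-1}\Sigma\hat\Sigma_{\rm PSHR}^{-1}\mathbf 1. \tag{2}
$$

We let $M\to\infty$ with $N=N(M)$ and assume:

**(A1)** $0<\liminf M/N\le\limsup M/N<\infty$.

**(A2)** $L:=\sup_M\|\Sigma\|<\infty$.

**(A3)** The $Z_i$ are independent, and their squares are uniformly integrable over $i$ and $M$.

**(A4)** $\inf_M\rho_M>0$.

The first two assumptions are those of [3]. Assumption (A3) holds for i.i.d. entries with any fixed law of mean zero and variance one, so it requires no higher moment. Section 5 shows that neither (A3) nor (A4) can be deleted. For almost sure statements only, we also assume:

**(A5)** $\sup_{i,M}\mathbb E|Z_i|^{2p}<\infty$ for some $p>2$.

Limits of random variables are understood *in probability under (A1)–(A4), and almost surely under (A1)–(A5)*. An event holds *eventually* if its indicator tends to one in this sense.

The symbol $\asymp$ is not given a formal definition in [3]. We write $A\asymp B$ for $A/B\to1$, since the risk itself is $O(1/M)$. After each theorem we deduce the version with vanishing differences, which is the convention of [4]. Constants $C$ do not depend on $M$ or $k$, and $\mathbb E_k$ denotes expectation given $z_1,\dots,z_k$.

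## 3. QUADRATIC FORMS AND TIME VARIATION EFFECT

The weights affect (1) only through the scalar

$$
a=\frac NM\alpha_M=\sum_{k=1}^Nw_k\frac{\|u_k\|^2}{M}.
$$

In this section we show that $a\to1$ and collect the other probabilistic facts we need. The arguments are standard, and none involves a resolvent.

Burkholder's inequality [14], combined with those of Doob and Minkowski, states that for $p\ge2$ and martingale differences $\Delta_k$,

$$
\Big\|\max_n\Big|\sum_{k\le n}\Delta_k\Big|\Big\|_{L^p}\le C_p\Big(\sum_k\|\Delta_k\|_{L^p}^2\Big)^{1/2}. \tag{3}
$$

Let $v$ have independent centered entries and let $G$ be symmetric. Then $v^TGv-\mathbb Ev^TGv$ is the sum of the martingale differences $G_{ii}(v_i^2-\mathbb Ev_i^2)+2v_i\sum_{j<i}G_{ij}v_j$. Applying (3) to the inner sum and then to the outer sum gives the familiar bound (cf. [15])

$$
\|v^TGv-\mathbb Ev^TGv\|_{L^p}\le C_p\|G\|_F\max_i\|v_i\|_{L^{2p}}^2. \tag{4}
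$$

Write $\mathcal G=\{G\succeq0:\operatorname{tr}G\le1\}$.

**Lemma 1.** *Under (A1)–(A3), the following hold in probability, and almost surely if (A5) is added.*

*(i) Uniformly over deterministic $G\in\mathcal G$ and $0\preceq H\preceq I$,*
$$\mathbb E\big[z^TGz\,\min\{1,|z^THz-\operatorname{tr}H|/M\}\big]\to0.$$

*(ii) Let $G_k\in\mathcal G$ be a function of $z_1,\dots,z_{k-1}$, and let $X_k$ be a function of $z_1,\dots,z_k$ with $0\le X_k\le Cz_k^TG_kz_k$. Then*
$$\max_{n\le N}\Big|\frac1N\sum_{k\le n}(X_k-\mathbb E_{k-1}X_k)\Big|\to0.$$

*(iii) We have $a\to1$. For some constant $c\in(0,1)$, eventually $\min_k\|u_k\|^2\ge cM$.*

*Proof.* Given $\varepsilon>0$, truncate and recenter the entries to write $z=z'+z''$, where the entries of $z'$ are bounded by $C_\varepsilon$ and those of $z''$ have variance at most $\varepsilon^2$. For $G\in\mathcal G$, Cauchy–Schwarz gives $\mathbb E|z^TGz-z'^TGz'|\le2\varepsilon$. By (4), $z^TGz-\operatorname{tr}G$ is therefore within $4\varepsilon$ in $L^1$ of a variable whose $L^2$ norm is at most $C_\varepsilon\|G\|_F$. Since $\|G\|_F\le1$ and $\|H/M\|_F\le M^{-1/2}$, we obtain

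$$
\omega(K):=\sup_{M,G}\mathbb E(z^TGz-K)_+\xrightarrow[K\to\infty]{}0,\qquad
\varepsilon_M:=\sup_H\frac{\mathbb E|z^THz-\operatorname{tr}H|}{M}\xrightarrow[M\to\infty]{}0.
$$

(i) The expectation is at most $K\varepsilon_M+\omega(K)$ for every $K$.

(ii) We may take $C=1$. Split $X_k=\min\{X_k,K\}+(X_k-K)_+$ and apply (3) to the first part. The maximum then has mean at most $O(K/\sqrt N)+2\omega(K)$. Under (A5), the $X_k$ are bounded in $L^p$ by (4), so the maximum has $p$th moment $O(N^{-p/2})$ by (3). This is summable in $M$, and the Borel–Cantelli lemma applies.

(iii) The variable $a-1$ is a convex combination of copies of $(z^T\Sigma z-M)/M$. Hence $\mathbb E|a-1|\le L\varepsilon_M$, and under (A5) we have $\mathbb E|a-1|^p=O(M^{-p/2})$. Thus $a\to1$.

For the lower bound, note that the squared distances of the columns of $\Sigma^{1/2}$ from a $j$-dimensional subspace sum to at least $M-Lj$. We can therefore order the columns greedily so that each of the first $r=\lceil M/(2L)\rceil$ is at distance $\ell_j\ge2^{-1/2}$ from the span of its predecessors. Relabel the $Z_j$ accordingly. In the Gram–Schmidt basis, the $j$th coordinate of $\Sigma^{1/2}z$ is $\ell_jZ_j$ plus a function of $Z_{j+1},\dots,Z_M$. If $\tilde Z_j$ is an independent copy of $Z_j$, then for $j\le r$ and all real $y$,

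$$
\big(\mathbb Ee^{-(\ell_jZ_j+y)^2}\big)^2\le\mathbb Ee^{-(Z_j-\tilde Z_j)^2/4}\le q^2.
$$

Here $q\in(0,1)$ is a constant, because the variables $(Z_j-\tilde Z_j)^2$ are uniformly integrable with mean 2. Integrating out $Z_1,\dots,Z_r$ in that order gives $\mathbb Ee^{-\|u_k\|^2}\le q^r$. Hence $\mathbb P(\min_k\|u_k\|^2<cM)\le Ne^{cM}q^r$, which is summable for small $c$. ∎

## 4. ASYMPTOTIC EQUIVALENCE AND CONSISTENT ESTIMATION OF THE REALIZED VARIANCE

### 4.1. The shrinkage TVARCV estimator in whitened coordinates

Define

$$
D=\frac{\rho_M}{1-\rho_M}\Sigma^{-1},\qquad
\theta_k=\frac{M}{\max\{\|u_k\|^2,cM\}},\qquad
S=\frac1N\sum_{k=1}^N\theta_kz_kz_k^T,\qquad Q=(D+aS)^{-1}.
$$

By (A2) and (A4), $D\succeq dI$ for a constant $d>0$. By Lemma 1(iii), eventually

$$
\hat\Sigma^{\rm TVARCV}=\Sigma^{1/2}(aS)\Sigma^{1/2},\qquad
\hat\Sigma_{\rm PSHR}=(1-\rho_M)\Sigma^{1/2}Q^{-1}\Sigma^{1/2}. \tag{5}
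$$

We will compare $Q$ with the deterministic matrices $T_x=(D+xI)^{-1}$, $x\ge0$. The function $m(x)=\frac1N\operatorname{tr}T_x$ and its first two derivatives are bounded uniformly in $x$ and $M$.

### 4.2. Deterministic equivalent of the realized variance

Following [3], put $\Omega_M=\kappa_M\Sigma+\rho_MI$, where $\kappa_M>0$, $\xi_M$ and $\tilde\xi_M$ are given by

$$
\kappa_M=\frac{1-\rho_M}{1+(1-\rho_M)\frac1N\operatorname{tr}[\Sigma\Omega_M^{-1}]},\qquad
\xi_M=\frac1N\operatorname{tr}\big[(\Sigma\Omega_M^{-1})^2\big],\qquad\tilde\xi_M=\kappa_M^2. \tag{6}
$$

In terms of $x_0=\kappa_M/(1-\rho_M)$, the first equation reads $x_0+x_0m(x_0)=1$. Its left side increases from $0$ to $\infty$, so the solution exists and is unique, and $1/C\le x_0\le1$. With $T=T_{x_0}$, we have

$$
\Omega_M=(1-\rho_M)\Sigma^{1/2}T^{-1}\Sigma^{1/2},\qquad
\gamma:=\xi_M\tilde\xi_M=\frac{x_0^2}{N}\operatorname{tr}T^2=-x_0^2m'(x_0). \tag{7}
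$$

Since $x_0T\preceq I$, we get $\gamma\le x_0m(x_0)=1-x_0$. Thus $1-\gamma$ is bounded away from zero.

The next lemma carries all of the random matrix analysis.

**Lemma 2.** *Assume (A1)–(A4). Let $s,x>0$ be bounded deterministic sequences, set*

$$
\nu=\frac{s}{1+sm(x)},\qquad t=x-\nu, \tag{8}
$$

*and suppose that $t\ge0$. For deterministic $\Gamma\succeq0$ with $\operatorname{tr}[\Gamma D^{-2}]\le C$,*

$$
\operatorname{tr}\big[\Gamma(D+tI+saS)^{-1}\big]-\operatorname{tr}[\Gamma T_x]\to0 \tag{9}
$$

*in probability, and almost surely under (A5). In particular, $\operatorname{tr}[\Gamma(Q-T)]\to0$.*

*Proof.* We exchange $\nu I$ for the samples in $N$ equal steps. Let

$$
R_k=\Big(D+\Big(x-\frac{k\nu}N\Big)I+\frac sN\sum_{j\le k}\theta_jz_jz_j^T\Big)^{-1},\qquad
B_k=\Big(R_{k-1}^{-1}-\frac\nu NI\Big)^{-1}.
$$

Then $R_0=T_x$ and $R_N=(D+tI+sS)^{-1}$. All these matrices have norm at most $1/d$, since $x\ge\nu$, and $B_k$ depends only on $z_1,\dots,z_{k-1}$. The Sherman–Morrison formula for $R_k-B_k$ and the resolvent identity, used twice, for $B_k-R_{k-1}$ give

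$$
R_k-R_{k-1}=\frac1NB_k\Big(\nu I-\phi_kz_kz_k^T-\frac{\nu^2}NR_{k-1}\Big)B_k,\qquad
\phi_k=\frac{s\theta_k}{1+s\theta_kz_k^TB_kz_k/N}. \tag{10}
$$

Put $G_k=B_k\Gamma B_k$, $X_k=\phi_kz_k^TG_kz_k$ and $\delta_k=|\frac1N\operatorname{tr}R_k-m(x)|$.

*The drift.* We have $0\le\phi_k\le s/c$. Comparing $\phi_k$ with (8) gives

$$
|\phi_k-\nu|\le s|\theta_k-1|+s^2\big|z_k^TB_kz_k/N-m(x)\big|.
$$

Moreover, $|\theta_k-1|\le|z_k^T\Sigma z_k-M|/(cM)$ and $|\frac1N\operatorname{tr}B_k-m(x)|\le\delta_{k-1}+C/N$. Since $|\phi_k-\nu|$ is bounded, we may apply Lemma 1(i) conditionally, with $H=\Sigma/L$ and $H=dB_k$, to obtain

$$
|\mathbb E_{k-1}X_k-\nu\operatorname{tr}G_k|\le\mathbb E_{k-1}\big[|\phi_k-\nu|\,z_k^TG_kz_k\big]\le(o(1)+C\delta_{k-1})\operatorname{tr}G_k. \tag{11}
$$

The $o(1)$ term is deterministic and uniform in $k$.

*The size of $G_k$.* Write $B_k^{-1}=D+V$, where $0\preceq V\preceq xI+sS$. From $B_kD=I-B_kV$ and $VB_kV\preceq V$ we get $\|B_kDv\|^2\le2\|v\|^2+\frac2dv^TVv$ for every $v$. Sum this over the columns of $D^{-1}\Gamma^{1/2}$. With $P=D^{-1}\Gamma D^{-1}$, the result is

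$$
\max_k\operatorname{tr}G_k\le C\Big(1+\frac1N\sum_{j=1}^Nz_j^TPz_j\Big).
$$

Since $\operatorname{tr}P\le C$, Lemma 1(ii) shows that the right side is eventually below a constant $K$.

*Summation.* Multiply (10) by $\Gamma$, take traces and sum over $k\le n$. Bound the drift by (11). For the fluctuations, apply Lemma 1(ii) to $X_k1_{\{\operatorname{tr}G_k\le K\}}$; each indicator depends only on the past, and eventually all of them equal one. Thus, eventually,

$$
|\operatorname{tr}[\Gamma(R_n-T_x)]|\le\eta_\Gamma+\frac CN\sum_{k<n}\delta_k\qquad\text{for all }n\le N, \tag{12}
$$

where $\eta_\Gamma\to0$ does not depend on $n$. For the admissible choice $\Gamma=I/N$, the left side is $\delta_n$. Induction on $n$, which is the discrete Gronwall inequality, gives

$$
\max_{n\le N}\delta_n\le(1+C/N)^N\eta_{I/N}\to0.
$$

Returning to (12) with general $\Gamma$, we conclude that $\operatorname{tr}[\Gamma(R_N-T_x)]\to0$.

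*The factor $a$.* The function $F(\sigma)=\operatorname{tr}[\Gamma(D^{-1}-(D+tI+\sigma S)^{-1})]$ is nonnegative, nondecreasing and concave on $[0,\infty)$. Hence $|F(as)-F(s)|\le|a-1|F(s)$. Since $D^{-1}-T_x\preceq xD^{-2}$, the previous step gives $F(s)\le C+o(1)$. As $a\to1$, (9) follows. The last assertion is the case $s=1$, $x=x_0$, for which $t=0$. ∎

For a unit vector $h\in\mathbb C^M$, the choice $\Gamma=\Sigma^{-1/2}\operatorname{Re}(hh^H)\Sigma^{-1/2}$ recovers Lemma 1 of [3]. We can now prove the main theorem.

**Theorem 1.** *(Deterministic equivalent) Under (A1)–(A4),*

$$
\sigma_P^2(\hat v_{\rm GMVP})\asymp\frac1{1-\xi_M\tilde\xi_M}\cdot\frac{\mathbf 1^T\Omega_M^{-1}\Sigma\Omega_M^{-1}\mathbf 1}{(\mathbf 1^T\Omega_M^{-1}\mathbf 1)^2} \tag{13}
$$

*in probability. If (A5) also holds, the equivalence is almost sure.*

*Proof.* Let $g$ be the positive multiple of $\Sigma^{-1/2}\mathbf 1$ with $\|Tg\|=1$. By (5) and (7), the ratio of the two sides of (13) is eventually

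$$
(1-\gamma)\|Qg\|^2\Big(\frac{g^TTg}{g^TQg}\Big)^2.
$$

Since $\|D^{-1}g\|=\|(I+x_0D^{-1})Tg\|\le C$, Lemma 2 applies to $\Gamma=gg^T$. As $g^TTg\ge d$, the last factor tends to one.

To find $\|Qg\|^2$, fix a small $\varepsilon>0$ and set $x=x_0+\varepsilon$. Suppose that $s\ge1$ and $t\ge0$ satisfy (8), with $s-1$ and $t$ both $O(\varepsilon)$. Constants in $O(\cdot)$ are deterministic and independent of $M$ and $\varepsilon$.

The matrix $J=tI+(s-1)aS$ satisfies $0\preceq J\preceq C\varepsilon Q^{-1}$. Diagonalizing $Q^{1/2}JQ^{1/2}$ shows that

$$
\frac{QJQ}{1+C\varepsilon}\preceq Q-(Q^{-1}+J)^{-1}\preceq QJQ.
$$

Since $Q^{-1}+J=D+tI+saS$, Lemma 2 shows that the quadratic form of the middle matrix at $g$ is $g^T(T-T_x)g+o(1)$. Also $g^T(T-T_x)g=\varepsilon g^TTT_xg=\varepsilon+O(\varepsilon^2)$. Therefore

$$
t\|Qg\|^2+(s-1)\,g^TQ(aS)Qg=\varepsilon+O(\varepsilon^2)+o(1). \tag{14}
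$$

Take $s=1$. By (7), (8) and Taylor's formula,

$$
t=x-\frac1{1+m(x)}=(1-\gamma)\varepsilon+O(\varepsilon^2),
$$

which is positive for small $\varepsilon$, uniformly in $M$. Divide (14) by $\varepsilon$, let $M\to\infty$, and then let $\varepsilon\to0$ along a sequence. This gives

$$
(1-\gamma)\|Qg\|^2\to1, \tag{15}
$$

and the theorem follows. ∎

The eigenvalues of $\Omega_M$ lie in $[\rho_M,L+1]$, so the right side of (13) is $O(1/M)$. The difference between the two sides thus tends to zero even after multiplication by $M$.

### 4.3. Consistent estimator of the realized variance

The right side of (13) involves the unknown $\Sigma$. An observable substitute comes from (14) by taking $t=0$ instead of $s=1$. Let

$$
\zeta=\frac1N\operatorname{tr}\Big[\hat\Sigma^{\rm TVARCV}\Big(\hat\Sigma^{\rm TVARCV}+\frac{\rho_M}{1-\rho_M}I\Big)^{-1}\Big].
$$

**Theorem 2.** *(Consistent estimator) Under (A1)–(A4),*

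$$
b_M\asymp\frac1{(1-\zeta)^2}\,\mathbf 1^T\hat\Sigma_{\rm PSHR}^{-1}\hat\Sigma^{\rm TVARCV}\hat\Sigma_{\rm PSHR}^{-1}\mathbf 1 \tag{16}
$$

*in probability. If (A5) also holds, the equivalence is almost sure.*

*Proof.* By (5), the right side divided by the left side is eventually

$$
\frac{g^TQ(aS)Qg}{(1-\zeta)^2\|Qg\|^2}. \tag{17}
$$

For $x=x_0+\varepsilon$, relation (8) holds with $t=0$ when

$$
\frac1s=\frac1x-m(x)=1-\frac{1-\gamma}{x_0^2}\,\varepsilon+O(\varepsilon^2).
$$

For small $\varepsilon$ this gives $1<s\le1+C\varepsilon$. As before, (14) yields $(1-\gamma)\,g^TQ(aS)Qg/x_0^2\to1$. Next, (5) and Lemma 2 with $\Gamma=D/N$ show that eventually

$$
\zeta=\tfrac1N\operatorname{tr}[I-DQ]=\tfrac1N\operatorname{tr}[I-DT]+o(1)=x_0m(x_0)+o(1)=1-x_0+o(1).
$$

Together with (15), these two limits show that (17) tends to one. ∎

Dividing (16) by $(\mathbf 1^T\hat\Sigma_{\rm PSHR}^{-1}\mathbf 1)^2$ gives the risk estimator of [3]. Since $b_M\le LM/\rho_M^2$, the difference between the two sides of (16) also vanishes when $\mathbf 1$ is replaced by $\mathbf 1/\sqrt M$, the normalization used in [4].

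## 5. EXAMPLES

We close with two examples showing that (A1) and (A2) alone do not imply (13), whether $\asymp$ refers to ratios or to differences. In both, $\Sigma=I$ and $w_k=1/N$.

In the first example we drop (A3). Take $N=M$, $\rho_M=1/2$ and $f=(\mathbf 1+e_1)/\sqrt{M+3}$, where $e_1$ is the first coordinate vector. With probability $1/2$, let $z=\pm\sqrt2f$ with a fair sign. Otherwise, let $z/\sqrt2$ be standard Gaussian on $f^\perp$. Then $z$ is centered with identity covariance. On the hyperplane $v^T\mathbf 1=1$,

$$
2v^T\hat\Sigma_{\rm PSHR}v=\beta(1+v_1)^2+v^TAv,
$$

where $\beta\to1/2$. By the usual norm bound for Gaussian matrices, eventually $I\preceq A\preceq CI$. The portfolio $-\tau e_1+(1+\tau)\mathbf 1/M$ gives a value of at most $\frac12(1-\tau)^2+C\tau^2+o(1)$, whose limit is below $1/2$ for small fixed $\tau>0$. The first coordinate of the minimizer must therefore stay away from zero. So does the realized variance $\|\hat v_{\rm GMVP}\|^2$, whereas the right side of (13) is $O(1/M)$.

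In the second example we drop (A4). Take $z$ Gaussian and $N=M-1$. Let $n$ be a unit normal to the span of the samples, with a random sign, so that $n$ is uniform on the sphere. For fixed $M$, the portfolio tends to $n/(\mathbf 1^Tn)$ as the shrinkage parameter tends to zero. Hence, if $\rho_M\to0$ fast enough, the realized variance has the same limiting law as $(\mathbf 1^Tn)^{-2}$, namely that of $1/\chi_1^2$. No deterministic equivalent exists in this case.
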